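# Estimating the Number of Components in Finite Mixture Models without Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion penalties, such as the Group-Sort-Fuse procedure of Manole and Khalili, estimate the order and the mixing measure of a finite mixture in one fit. Their guarantees concern a global or well-chosen maximizer of a criterion with many local maxima. We show that this difficulty can be removed. We penalize the eigenvalues of a kernel matrix built from the atoms and weights, and optimize over all mixing measures, with no bound on the order. In any fixed dimension, with probability tending to one, the penalized likelihood has exactly one stationary point, and that point is the maximum likelihood estimator of the true order. This remains true under misspecification and needs no second-order identifiability. We also prove a finite-sample version that is uniform in the true mixing measure, with geometric convergence of a sequence of convex programs from any starting value. For scalar parameters, and for separated atoms with small weights in any dimension, the method succeeds, up to constants, as soon as any method can find the order. Finally, we show that no convex penalty has these properties.

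## 1 Introduction

A finite mixture describes a population made of a few unobserved groups, and the number of groups is often the first thing an analyst wants to know. Let $\Theta\subseteq\mathbb R^d$ be compact and convex with nonempty interior. Let $\{f(y;\theta):\theta\in\Theta\}$ be positive densities with respect to a $\sigma$-finite measure $\nu$. Each probability measure $G$ on $\Theta$ defines a density
$$p_G(y)=\int f(y;\theta)\,dG(\theta).$$
The number of support points of $G$ is its *order*. We write $\mathcal G$ for the set of all probability measures on $\Theta$, and $\mathcal G_K$ for those of order at most $K$.

Suppose that $Y_1,\dots,Y_n$ is a sample from $p_{G_0}$, where $G_0=\sum_{j=1}^{K_0}\pi_{0j}\delta_{\theta_{0j}}$, and put $l_n(G)=\sum_i\log p_G(Y_i)$. The natural benchmark is the *oracle estimator*
$$\bar G_n\in\operatorname*{argmax}_{G\in\mathcal G_{K_0}}l_n(G).\tag{1.1}$$
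There are two obstacles to using it. The order $K_0$ is unknown, and a finite mixture likelihood can have bad local maxima even when the order is known (Jin et al., 2016).

Information criteria deal with the first obstacle by solving one nonconvex problem for each candidate order (Leroux, 1992; Keribin, 2000; Gassiat and van Handel, 2013). Chen and Khalili (2008) proposed instead to fit one overfitted model while penalizing the gaps between its sorted atoms. The Group-Sort-Fuse (GSF) procedure of Manole and Khalili (2021), which is our starting point, carries this idea to $d>1$. Given an upper bound on $K_0$ and a strongly identifiable family, its global maximizer is order consistent and converges at the rate $n^{-1/2}$ up to logarithms. Its authors leave open the behaviour under misspecification, under weaker identifiability, and when $G_0$ varies with $n$.

Fusing atoms does not remove the second obstacle. In a Gaussian location mixture, place all atoms at the sample mean with equal weights. Separating them by $\eta$ raises the likelihood by $O(\eta^2)$ and the fusion penalty by a multiple of $\eta$. This one-component fit is therefore a local maximizer of the default GSF criterion, whatever the true order.

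The existing convex and spectral methods give up something else. The nonparametric maximum likelihood estimator (NPMLE) adapts to finite Gaussian mixtures (Zhang and Volgushev, 2026) and has $O_p(1)$ atoms (Han, Shen and Wu, 2026), but it is not an order selector. The convex program of De Castro et al. (2021) recovers the order under separation and nondegeneracy conditions. Rank methods (Lindsay, 1989; Dacunha-Castelle and Gassiat, 1997; Liu and Zhang, 2026) and merging rules (Guha, Ho and Nguyen, 2021) estimate $K_0$ but do not return (1.1). Minimax order estimation for separated Gaussian mixtures is studied by Gassiat and Naulet (2026).

We ask whether a single penalized likelihood can remove both obstacles, and we show that it can. Our contributions are as follows.

1. The criterion of Section 2 has, with probability tending to one, a single stationary point in $\mathcal G$, equal to $\bar G_n$. The data need not come from the model (Theorem 1).
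2. The same conclusion holds in finite samples, uniformly in $G_0$, under an explicit signal condition. A simple iteration then converges geometrically from any start (Theorem 2).
3. The signal condition is optimal for each individual $G_0$ when $d=1$, or when the atoms are separated (Theorem 3).
4. No convex penalty gives both the correct order and the rate $n^{-1/2}$. In the plane, no smoothly weighted Lasso gives even the correct order (Propositions 1 and 2).

Several ingredients are borrowed. In sparse regression, the oracle estimator is known to be the unique stationary point of suitable folded concave criteria (Zhang, 2010; Loh and Wainwright, 2017). Concave penalties on eigenvalues are standard in low-rank estimation (Fazel, Hindi and Boyd, 2003), and kernel eigenvalues have been used to count distinct items (Friedman and Dieng, 2023). Dual certificates for measures come from super-resolution (Duval and Peyré, 2015). What we add is a certificate showing that the mixture maximum likelihood estimator is stationary among all mixing measures, together with bounds that stay valid as atoms collide.

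Section 2 describes the method, Section 3 contains the results, and Section 4 discusses their limits. The proofs are in Supplements A–C. We report no numerical experiments.

**Notation.** We write $P$ for the law of the observations, $P_n$ for their empirical measure, $Pg=\int g\,dP$, and $h$ for the Hellinger distance. The Euclidean norm is $|\cdot|$. For functions on $\Theta$, $\|g\|_j=\max_{|\alpha|\le j}\sup_\Theta|\partial^\alpha g|$.

## 2 The Spectral Fusion Method

An overfitted mixture wastes components in two ways: through tiny weights, and through nearly equal atoms. The GSF uses a separate penalty for each. The following quantities detect both.

**Definition 1.** Let $v(\theta)=e^{-|\theta|^2/2}(\theta^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N^d}\in\ell^2$, so that $\langle v(\theta),v(\theta')\rangle=e^{-|\theta-\theta'|^2/2}$. The *spectrum* of $G\in\mathcal G$ is the sequence $s_1(G)\ge s_2(G)\ge\cdots$ of eigenvalues of
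$$M(G)=\int v(\theta)\otimes v(\theta)\,dG(\theta).$$

The spectrum sums to one, and the number of its positive terms is the order of $G$. For $G=\sum_{j=1}^K\pi_j\delta_{\theta_j}$, the positive terms are the eigenvalues of the $K\times K$ matrix
$$\big(\sqrt{\pi_i\pi_j}\,e^{-|\theta_i-\theta_j|^2/2}\big)_{i,j}.\tag{2.1}$$
When $K=2$, for example, $s_2(G)\asymp\pi_1\pi_2|\theta_1-\theta_2|^2$. Eigenvalues are sorted on the real line, so no ordering of points in $\mathbb R^d$ is needed.

Let $r$ be the minimax concave penalty of Zhang (2010), given by $r(0)=0$ and $r'(x)=(\lambda-x/a)_+$, with $\lambda>0$ and $a\ge1$. Our criterion is
$$L_n(G)=l_n(G)-nJ(G),\qquad J(G)=\sum_{j\ge1}r(s_j(G)),\qquad G\in\mathcal G.\tag{2.2}$$
The gradients of $l_n/n$ and $J$ at $G$ are the functions
$$D_{n,G}(\theta)=P_n\frac{f(\cdot;\theta)}{p_G},\qquad V_G(\theta)=\langle v(\theta),r'(M(G))v(\theta)\rangle .$$

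**Definition 2.** A measure $G\in\mathcal G$ is a *stationary point* of $L_n$ if
$$D_{n,G}(\theta)-V_G(\theta)\le1-\int V_G\,dG\quad\text{for all }\theta\in\Theta.\tag{2.3}$$

Condition (2.3) says that no directional derivative of $L_n$ is positive. Every local maximizer for the weak topology is stationary. A global maximizer exists, since $L_n$ is continuous and $\mathcal G$ is compact.

To compute a stationary point we use the local linear approximation of Zou and Li (2008):
$$G^{(t+1)}\in\operatorname*{argmax}_{G\in\mathcal G}\Big\{l_n(G)-n\int V_{G^{(t)}}\,dG\Big\}.\tag{2.4}$$
Each step is a convex program, namely the NPMLE problem with one added linear term. By Carathéodory's theorem it has a finitely supported solution. For such a measure, let $u_j$ be the unit eigenvectors of (2.1). Then
$$V_G(\theta)=\lambda-\sum_j\min\Big(\frac{\lambda}{s_j},\frac1a\Big)\Big(\sum_iu_{ji}\sqrt{\pi_i}\,e^{-|\theta-\theta_i|^2/2}\Big)^2 .$$

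## 3 Asymptotic Study

### 3.1 Preliminaries

Except where stated, $P$ need not be a mixture. Put $\bar f(y)=\sup_\theta f(y;\theta)$. Let $G_0$ maximize $P\log(p_G/\bar f)$ over $\mathcal G$, and suppose that it has finite order $K_0$. Thus $G_0$ is the true mixing measure when the model is correct, and a Kullback–Leibler projection of $P$ otherwise.

Set $m=2K_0+1$. We measure distances between mixing measures by the dual norm
$$\|G-H\|_*=\sup_{\|g\|_m\le1}\int g\,d(G-H),$$
which metrizes weak convergence. We use three conditions.

**(A)** *Smoothness.* Each $f(y;\cdot)$ is of class $C^{m+1}$ near $\Theta$, and $PF^2<\infty$, where
$$F(y)=\|f(y;\cdot)\|_{m+1}\big/\inf_\theta f(y;\theta).$$

**(I)** *Identifiability.* The measure $G_0$ is the only maximizer in $\mathcal G$, and its atoms lie in the interior of $\Theta$. The functions $f(\cdot;\theta_{0j})$ and $\partial_if(\cdot;\theta_{0j})$, for $j\le K_0$ and $i\le d$, are linearly independent modulo $P$-null sets.

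**(SI)** *Strong identifiability.* Every continuous linear functional on $C^m(\Theta)$ that annihilates $f(y;\cdot)$ for $P$-almost every $y$ also annihilates the polynomials of degree at most $2K_0$.

These conditions are verified for standard families in Section 3.3.

### 3.2 Main Results

We begin with a fixed distribution $P$.

**Theorem 1.** *Assume (A) and (I). Let $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. There is a sequence $\epsilon_n\to0$, depending on $P$ and $(\lambda_n)$, such that the following hold whenever $\epsilon_n\le a_n\lambda_n\to0$.*

*(i) With probability tending to one, $\bar G_n$ is unique, has $K_0$ atoms, and is the only stationary point of $L_n$. On this event the iterates (2.4) converge to $\bar G_n$ from every starting value.*

*(ii) The weights and atoms of $\bar G_n$ are within $O_p(n^{-1/2})$ of those of $G_0$.*

*If (SI) also holds, the requirement $a_n\lambda_n\ge\epsilon_n$ may be replaced by $a_n\to\infty$.*

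Under (SI), the single choice $\lambda_n=(\log n/n)^{1/2}$, $a_n=\log n$ therefore works for every order. The estimator equals the oracle exactly, so it has the same limiting distribution.

We next allow $G_0$ to depend on $n$. The signal strength is the smallest positive eigenvalue,
$$\sigma=s_{K_0}(G_0).$$

**Theorem 2.** *Fix $K_0\ge1$, $\rho_0>0$ and $\beta\in(0,1)$. Assume the smoothness in (A), with $\sup_\theta\int F^2f(\cdot;\theta)\,d\nu<\infty$, and assume (SI) with $\nu$ in place of $P$. There are constants $a_0$ and $C_0$ with the following property. Let $n\ge C_0$, $a\ge a_0$ and $\lambda\ge C_0n^{-1/2}$. Let the data come from $p_{G_0}$, where $G_0$ is any measure of order $K_0$ whose atoms are at distance at least $\rho_0$ from the boundary of $\Theta$. Then the following hold with probability at least $1-\beta$.*

*(i) Every stationary point $G$ satisfies $h(p_G,p_{G_0})\le C_0\lambda$. At most $K_0$ terms of its spectrum exceed $a\lambda$, and exactly $K_0$ do if $\sigma\ge2a\lambda$.*

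*(ii) Suppose that $\sigma\ge2a\lambda$ and that one of the following holds:*

- *(a) $d=1$;*
- *(b) the atoms of $G_0$ are at mutual distance at least $\rho_0$;*
- *(c) $\lambda\ge C_0n^{-1/2}\sigma^{-3/4}$.*

*Then $\bar G_n$ is unique, has $K_0$ atoms, and is the only stationary point of $L_n$.*

*(iii) Under the hypotheses of (ii), for every starting value and every $t\ge0$,*
$$\|G^{(t+1)}-\bar G_n\|_*\le\tfrac12\|G^{(t)}-\bar G_n\|_* .$$

Thus the nonconvex estimator (1.1) is computed to accuracy $\varepsilon$, with $K_0$ unknown, by $O(\log(1/\varepsilon))$ convex programs. With a suitable $\lambda$, cases (a) and (b) need only $\sigma\gtrsim n^{-1/2}$. Case (c) covers all configurations with $\sigma\gtrsim n^{-2/7}$.

The next result shows that the threshold $n^{-1/2}$ cannot be improved.

**Theorem 3.** *Assume the smoothness and moment conditions of Theorem 2. Let $G_0$ have $K_0\ge2$ atoms, which are either collinear or at mutual distance at least $\rho_0$. There is a measure $G_1$ of order $K_0-1$ such that every estimator $\hat K$ satisfies*
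$$\mathbb P_{G_0}(\hat K<K_0)+\mathbb P_{G_1}(\hat K\ge K_0)\ge1-C\sqrt n\,\sigma ,$$
*where $C$ depends only on the family, $K_0$ and $\rho_0$.*

Hence cases (a) and (b) of Theorem 2 are optimal at every $G_0$, up to constants. Part (i) has the optimal worst-case threshold in every dimension.

### 3.3 Remarks

**(I) The conditions.** Consider the Gaussian location family. If a functional annihilates $f(y;\cdot)$ on a set of positive Lebesgue measure, it does so for all $y$, by analyticity. It then annihilates every polynomial multiplied by $e^{-|\theta|^2/2}$, and these functions are dense in $C^m(\Theta)$. So (SI) holds whenever $P$ has a nonzero absolutely continuous part.

The same density argument applies to products of Poisson distributions, when $P$ has full support. Multinomial probabilities with $N$ trials span the polynomials of degree at most $N$. For them, (SI) holds when $N\ge2K_0$ and $P$ has full support. In these two examples we take $\Theta$ inside the open parameter space. In all three, $F(y)\le Ce^{C|y|}$.

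Condition (SI) implies the uniqueness in (I), by strict concavity of the logarithm and Lemma 2. It implies the linear independence because polynomials of degree $2K_0-1$ interpolate values and gradients at $K_0$ points.

Projections of finite order are common. Take the Gaussian location family with $d=1$, and any density supported in a compact subset of the interior of $\Theta$. The atoms of $G_0$ maximize the nonconstant analytic function $\theta\mapsto P\{f(\cdot;\theta)/p_{G_0}\}$. They are therefore finitely many. They also lie in the convex hull of the support of $P$, so Theorem 1 applies.

**(II) Convex penalties.** Our penalty $J$ is concave. A convex penalty would exclude spurious maxima automatically, so it is natural to ask for one. In the next two results, $f(\cdot;\theta)$ is the $N(\theta,I_d)$ density.

**Proposition 1.** *Let $J_n:\mathcal G\to\mathbb R$ be any deterministic convex functions, and let $\hat G_n$ maximize $l_n-nJ_n$ over $\mathcal G$. There is at most one $\theta\in\Theta$ such that, under $N(\theta,I_d)$, the estimator has a single atom with probability tending to one and this atom is $\sqrt n$-consistent.*

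The weighted Lasso for measures is the linear penalty $\int V\,dG$. In the plane it fails even if no rate is demanded.

**Proposition 2.** *Let $d=2$, $V\in C^\infty(\Theta)$ and $0\le\lambda_n\to0$. Let $\hat G_n$ maximize $l_n(G)-n\lambda_n\int V\,dG$ over $\mathcal G$. There is a fixed $G_0$, with one or three interior atoms, under which the order of $\hat G_n$ is not consistent.*

The obstruction is the cubic formed by the three sides of a triangle. It vanishes to second order at the vertices and yet changes sign. Related limits of certificates for clustered atoms were studied by Poon and Peyré (2019).

**(III) Information criteria and tuning.** Nguyen and Nguyen (2025) note the lack of general results on parsimonious order selection by the BIC under misspecification. Our bounds give such a result, with no upper bound on the order.

**Corollary 1.** *Under (A), (I) and (SI), $\sup_{\mathcal G}l_n-l_n(G_0)=O_p(1)$. If $c_n\to\infty$ and $c_n=o(n)$, the maximizer over all $K\ge1$ of $\max_{\mathcal G_K}l_n-c_nK$ equals $K_0$ with probability tending to one.*

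In particular, one may compute a stationary point for each pair $(\lambda,a)$ in a grid and choose among them by the BIC. The result is $\bar G_n$ with probability tending to one, provided one pair in the grid satisfies Theorem 1.

## 4 Conclusion and Discussion

Penalizing the spectrum of the mixing measure retains the main attraction of the GSF, a single continuous criterion. It also removes the spurious local maxima, the upper bound on the order and the logarithmic loss in the rate.

Three limitations remain. First, Theorem 2(ii) is not known to be sharp when $d\ge2$ and atoms collide. The order can be read from the spectrum once $\sigma\gtrsim n^{-1/2}$, but we prove equality with the oracle only for $\sigma\gtrsim n^{-2/7}$.

Second, stationarity in (2.3) allows a new atom to be added anywhere. Checking it requires a search over $\Theta$, as for the NPMLE. We make no claim about the EM algorithm with a fixed number of atoms. Our constants depend on $d$ and $K_0$.

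Third, condition (I) requires $G_0$ to be identified among all mixing measures. This excludes Gaussian mixtures in which both the means and the variances vary freely. It would be valuable to find a criterion without spurious maxima for that model.

# Supplementary Material

## Supplement A: Notation

We write $k=K_0$. Constants $C,c>0$ may change from line to line. They never depend on $n$, $\lambda$, $a$, or on the choice of $a_0$ and $C_0$.

For a finitely supported $H$, let $\rho_H(\theta)$ be the distance from $\theta$ to the nearest atom of $H$. Let $b_H(\theta)$ be the distance in $\ell^2$ from $v(\theta)$ to the span of the vectors $v(\theta_j)$, where $\theta_j$ ranges over the atoms. Let $\gamma_H$ be the smallest eigenvalue of the Gram matrix of these vectors. If $H$ has $k$ atoms, then (2.1) gives
$$\gamma_H\min_j\pi_j\le s_k(H)\le\min\{\gamma_H,\min_j\pi_j\}.\tag{S.1}$$
By compactness, $\gamma_H$ is bounded below when the atoms are separated by a fixed distance.

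For a signed measure $T$, or more generally a functional on $C^m(\Theta)$, put
$$p_T(y)=Tf(y;\cdot),\qquad N_n(T)^2=P_n(p_T/\bar f)^2 .$$
Finally, let $D(\theta)=P\{f(\cdot;\theta)/p_{G_0}\}$ and $\tau_n=\|D_{n,G_0}-D\|_m$. The optimality of $G_0$ gives $D\le1$, with equality at its atoms. If the model is correct, $D\equiv1$.

## Supplement B: Results from Other Papers

**Theorem B.1** (Kergin, 1980; Micchelli, 1980). *Let $x_0,\dots,x_N\in\Theta$, with repetitions allowed, and let $g\in C^N(\Theta)$. There is a polynomial $\Pi g$ of degree at most $N$ that agrees with $g$ at every $x_i$ and has coefficients bounded by $C\|g\|_N$. If $g\in C^{N+1}(\Theta)$, then*
$$|g(\theta)-\Pi g(\theta)|\le C\|g\|_{N+1}\prod_{i=0}^N|\theta-x_i| .$$
*Here $C$ depends only on $N$ and $\Theta$. For $d=1$, $\Pi g$ is the Hermite interpolant.*

**Theorem B.2** (van der Vaart, 1998, Example 19.7 and Corollary 19.35). *If $|g_\theta|\le F$ and $|g_\theta-g_{\theta'}|\le F|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$, then*
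$$\mathbb E\sup_\theta|(P_n-P)g_\theta|\le C(PF^2/n)^{1/2},$$
*where $C$ depends only on $\Theta$.*

In particular, $\mathbb E\tau_n\le C(PF^2/n)^{1/2}$.

## Supplement C: Proofs

### C.1 Auxiliary Results

**Lemma 1.** *For all $G,G',H\in\mathcal G$, the following hold.*

*(i) $0\le V_G\le\lambda$, $\|V_G\|_m\le C\lambda$, and $|s_j(G)-s_j(H)|\le C\|G-H\|_*$.*

*(ii) $-Ca^{-1}\|H-G\|_*^2\le J(H)-J(G)-\int V_G\,d(H-G)\le0$.*

*(iii) $\|V_{G'}-V_H\|_m\le Ca^{-1}\|G'-H\|_*$.*

*(iv) If $H$ has $k$ atoms and $s_k(H)\ge a\lambda$, then $V_H=\lambda b_H^2$.*

*Proof.* The map $v$ is smooth, so $\|\langle v,Sv\rangle\|_m\le C\|S\|_{\rm op}$ for every bounded operator $S$. By duality, $\|M(G)-M(H)\|_{\rm HS}\le C\|G-H\|_*$. Together with Weyl's inequality, this proves (i).

Take complete eigensystems $(x_i,e_i)$ of $M(G)$ and $(y_j,e'_j)$ of $M(H)$, and put $w_{ij}=\langle e_i,e'_j\rangle^2$. The middle expression in (ii) equals
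$$\sum_{i,j}w_{ij}\{r(y_j)-r(x_i)-r'(x_i)(y_j-x_i)\}.$$
Also,
$$\|M(H)-M(G)\|_{\rm HS}^2=\sum_{i,j} w_{ij}(y_j-x_i)^2,$$
$$\|r'(M(H))-r'(M(G))\|_{\rm HS}^2=\sum_{i,j} w_{ij}\{r'(y_j)-r'(x_i)\}^2 .$$
Since $r$ is concave and $r'$ is $a^{-1}$-Lipschitz, (ii) and (iii) follow. In (iv), $r'(M(H))$ is $\lambda$ times the projection onto the kernel of $M(H)$. ∎

The next lemma is a moment comparison of the kind used by Wu and Yang (2020).

**Lemma 2.** *For $G\in\mathcal G$ and $H\in\mathcal G_k$,*
$$\|G-H\|_*\le C_1\max_{|\alpha|\le2k}\Big|\int\theta^\alpha\,d(G-H)\Big|,$$
*where $C_1$ depends only on $k$ and $\Theta$.*

*Proof.* List the atoms of $H$ as $\theta_1,\dots,\theta_k$, with repetitions if necessary. Let $\|g\|_m\le1$, and apply Theorem B.1 with each $\theta_j$ taken twice. The interpolant has degree at most $2k-1$ and bounded coefficients. The remainder is bounded by $Cw$, where $w(\theta)=\prod_j|\theta-\theta_j|^2$. This is a polynomial of degree $2k$ with bounded coefficients, and it vanishes on the support of $H$. So the remainder contributes at most $C\int w\,dG=C\int w\,d(G-H)$. ∎

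The following lemma supplies the certificate.

**Lemma 3.** *Let $H$ have $k$ atoms. Then $\rho_H\le C\gamma_H^{-1/2}b_H$. If $g\in C^m(\Theta)$ and $\nabla g$ both vanish at the atoms, then*
$$|g|\le C\|g\|_m\,\gamma_H^{-3/4}\,b_H^2\quad\text{on }\Theta .$$
*When $d=1$, the factor $\gamma_H^{-3/4}$ may be omitted. The constants depend only on $k$ and $\Theta$.*

*Proof.* We drop the subscript $H$. We first claim that every $u\in C^k(\Theta)$ vanishing at the atoms satisfies
$$|u(\theta)|\le C\|u\|_k\,b(\theta).\tag{S.2}$$
To see this, interpolate $u$ at $\theta_1,\dots,\theta_k,\theta$ by Theorem B.1. Then $e^{-|x|^2/2}\Pi u(x)=\langle w,v(x)\rangle$ for some $w\in\ell^2$ of norm at most $C\|u\|_k$. This vector is orthogonal to every $v(\theta_j)$. Taking $x=\theta$ proves (S.2).

The basis dual to $(v(\theta_j))$ gives functions $\ell_j=\langle w_j,v\rangle$ with $\ell_j(\theta_i)=\mathbf 1\{i=j\}$ and $\|\ell_j\|_k\le C\gamma^{-1/2}$. The function $1-\sum_j\ell_j$ vanishes at all the atoms, and so does each coordinate of $(\theta-\theta_j)\ell_j(\theta)$. By (S.2),
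$$\rho(\theta)\le\rho(\theta)\Big|1-\sum_j\ell_j(\theta)\Big|+\sum_j|\theta-\theta_j||\ell_j(\theta)|\le C\gamma^{-1/2}b(\theta).$$

Now let $\|g\|_m\le1$. By (S.2), $|g|+|\nabla g|\le Cb$. Integrate $\nabla g$ from the nearest atom to $\theta$ by the trapezoid rule. Since $m\ge3$, this gives $|g|\le C(\rho b+\rho^3)$. Combining the two bounds,
$$|g|\le C\{\rho b+\min(b,\rho^3)\}\le C\{\rho b+(b\rho^3)^{1/2}\}\le C\gamma^{-3/4}b^2 .$$

If $d=1$, the Hermite interpolant of $g$ at the doubled atoms is zero. Hence $|g(\theta)|\le C\prod_j(\theta-\theta_j)^2$. It remains to apply (S.2) to $\prod_j(\theta-\theta_j)$. ∎

**Lemma 4.** *Assume (A), and assume that (SI) holds with a measure $\mu\le P$ in place of $P$. With probability at least $1-Cn^{-1/2}$,*
$$\|G-H\|_*\le CN_n(G-H)\quad\text{for all }G\in\mathcal G,\ H\in\mathcal G_k.\tag{S.3}$$
*The constant depends on $P$ only through $\mu$ and a bound on $PF^2$.*

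*Proof.* Consider the linear space of functions
$$g_\psi=\int\psi(y)\frac{f(y;\cdot)}{\bar f(y)}\,d\mu(y),\qquad\psi\text{ bounded}.$$
A functional that annihilates this space annihilates $f(y;\cdot)$ for $\mu$-almost every $y$. By (SI) and the Hahn–Banach theorem, the closure of the space contains every $\theta^\alpha$ with $|\alpha|\le2k$. Choose bounded $\psi_\alpha$ with $\|g_{\psi_\alpha}-\theta^\alpha\|_m\le1/(4C_1)$, and put
$$\hat g_\alpha(\theta)=P_n\Big\{\psi_\alpha\frac{d\mu}{dP}\frac{f(\cdot;\theta)}{\bar f}\Big\}.$$
By Theorem B.2, with the stated probability $\|\hat g_\alpha-\theta^\alpha\|_m\le1/(2C_1)$ for all such $\alpha$. On this event, for $T=G-H$,
$$|T\theta^\alpha|\le|T\hat g_\alpha|+\frac{\|T\|_*}{2C_1}\le CN_n(T)+\frac{\|T\|_*}{2C_1}.$$
Lemma 2 completes the proof. ∎

We also record some deterministic inequalities. Since every mixture density is at most $\bar f$, Taylor's formula gives
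$$\frac{l_n(G)-l_n(G_0)}n\le\int D_{n,G_0}\,d(G-G_0)-\tfrac12N_n(G-G_0)^2\le\tau_n\|G-G_0\|_*-\tfrac12N_n(G-G_0)^2.\tag{S.4}$$
The last step uses $\int D\,d(G-G_0)\le0$. By the definition of $F$,
$$\|D_{n,G}-D\|_m\le\tau_n+(P_nF^2)\|G-G_0\|_*.\tag{S.5}$$

Suppose that $G$ results from $G'$ by one step of (2.4). This includes the case of a stationary point, with $G'=G$. Optimality gives $\int(D_{n,G}-V_{G'})\,d(G-H)\ge0$ for every $H\in\mathcal G$. Moreover,
$$\int(D_{n,H}-D_{n,G})\,d(G-H)=P_n\frac{(p_G-p_H)^2}{p_Gp_H}\ge N_n(G-H)^2 .$$
Adding the two inequalities yields
$$N_n(G-H)^2\le\int(D_{n,H}-V_{G'})\,d(G-H).\tag{S.6}$$
Take $H=G_0$ and use Lemma 1(i). On the event (S.3), every stationary point satisfies
$$\|G-G_0\|_*\le C(\tau_n+\lambda).\tag{S.7}$$

**Lemma 5.** *Suppose that $H$ has $k$ atoms, that $s_k(H)\ge a\lambda$, and that $D_{n,H}-1\le\lambda b_H^2/2$ on $\Theta$. Then $H$ is stationary. If $G$ results from $G'$ by one step of (2.4), then*
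$$N_n(G-H)^2+\frac\lambda2\int b_H^2\,dG\le\frac Ca\|G'-H\|_*\|G-H\|_*.\tag{S.8}$$

*Proof.* By Lemma 1(iv), $V_H=\lambda b_H^2$. This function vanishes on the support of $H$, so (2.3) holds. Since $\int D_{n,H}\,dH=1$, we also have
$$\int(D_{n,H}-V_H)\,d(G-H)\le-\frac\lambda2\int b_H^2\,dG .$$
Insert this in (S.6) and apply Lemma 1(iii). ∎

### C.2 Proofs of Theorem 1 and Corollary 1

Each bound below holds simultaneously for all maximizers in (1.1).

**Step 1: All stationary points are consistent.** The functions $\log(p_G/\bar f)$ are continuous in $G$ and bounded in absolute value by $\log F$. They therefore obey a uniform law of large numbers on the compact set $\mathcal G$. By (I), the set
$$\{G:l_n(G)\ge l_n(G_0)-n\lambda_n\}$$
has radius $\delta_n=o_p(1)$ about $G_0$ in $\|\cdot\|_*$. It contains $\bar G_n$. It also contains every stationary point $G$, because concavity and (2.3) give
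$$l_n(G_0)-l_n(G)\le n\int D_{n,G}\,d(G_0-G)\le n\int V_G\,d(G_0-G)\le n\lambda_n .$$

Choose $\epsilon_n\to0$ with $\delta_n=o_p(\epsilon_n)$ and $\lambda_n=o(\epsilon_n)$. If $a_n\lambda_n\ge\epsilon_n$, then
$$a_n\to\infty,\qquad\sup_{G\text{ stationary}}\|G-G_0\|_*=o_p(a_n\lambda_n).\tag{S.9}$$
Under (SI), (S.9) follows from (S.7) whenever $a_n\to\infty$. The rest of the proof uses only (S.9).

**Step 2: A weak curvature bound.** We claim that, with probability tending to one,
$$\|G-H\|_*\le CN_n(G-H)+C\int\rho_H^2\,dG\tag{S.10}$$
for all $G\in\mathcal G$ and all $H\in\mathcal G_k$ in a small fixed neighbourhood of $G_0$.

Expand a test function to first order about the nearest atom of $H$. This writes $G-H=T+R$, where $\|R\|_*\le C\int\rho_H^2\,dG$ and $T$ is a linear combination of values and first derivatives at the atoms $\theta_j$ of $H$. Consider the Gram matrix, under $P_n$, of the functions $f(\cdot;\theta_j)/\bar f$ and $\partial_if(\cdot;\theta_j)/\bar f$. Its eigenvalues are bounded below, by (I), continuity and the uniform law of large numbers. Hence
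$$\|T\|_*\le CN_n(T)\le CN_n(G-H)+C(P_nF^2)^{1/2}\|R\|_* ,$$
which proves the claim.

**Step 3: The rate of the oracle.** Let $t=\|\bar G_n-G_0\|_*=o_p(1)$. With probability tending to one, $\bar G_n$ has exactly one atom $\bar\theta_j$ near each $\theta_{0j}$. Test against smooth cutoff functions multiplied by $1$ and by $\theta-\theta_{0j}$. This shows that the weights and atoms differ from those of $G_0$ by at most $Ct$.

Thus $\int\rho_{G_0}^2\,d\bar G_n\le Ct^2$, and (S.10) gives $t\le CN_n(\bar G_n-G_0)$. Since $l_n(\bar G_n)\ge l_n(G_0)$, (S.4) gives $t\le C\tau_n$. This proves (ii).

**Step 4: The certificate.** Put $g=D_{n,\bar G_n}-1$. The likelihood equations say that $g$ and $\nabla g$ vanish at every $\bar\theta_j$. By (S.5), we may write $g=D-1+e$ with $\|e\|_m\le C\tau_n$.

Let $B_u(x,z)=u(x+z)-u(x)-\nabla u(x)^\top z$. For $|z|$ below a fixed small constant,
$$g(\bar\theta_j+z)=B_D(\bar\theta_j,z)+B_e(\bar\theta_j,z)\le B_D(\theta_{0j},z)+C\tau_n|z|^2 .$$
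Here we used $D\in C^3$ and $|\bar\theta_j-\theta_{0j}|\le C\tau_n$. The point $\theta_{0j}$ is an interior maximizer of $D$, so $B_D(\theta_{0j},z)\le0$. Away from the atoms, $g\le e\le C\tau_n$.

Therefore $g\le C\tau_n\rho_{\bar G_n}^2\le C\tau_nb_{\bar G_n}^2$ on $\Theta$, by Lemma 3. We also have $\tau_n=o_p(\lambda_n)$, $a_n\lambda_n\to0$, and $s_k(\bar G_n)\to s_k(G_0)>0$ in probability. So Lemma 5 applies to $H=\bar G_n$ with probability tending to one.

**Step 5: Uniqueness.** Let $G$ be stationary. Write $N=N_n(G-\bar G_n)$ and $B=\int b_{\bar G_n}^2\,dG$. By (S.8), (S.10) and Lemma 3,
$$N^2+\lambda_nB/2\le C(N^2+B^2)/a_n .$$
By (S.9), $a_n\to\infty$ and $B\le C\|G-\bar G_n\|_*=o_p(a_n\lambda_n)$, uniformly in $G$. Hence $N=B=0$ with probability tending to one, and (S.10) gives $G=\bar G_n$. Every maximizer in (1.1) is stationary by Step 4, so that maximizer is unique as well.

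**Step 6: The iteration.** Put
$$\Gamma(G)=\max_{H\in\mathcal G}\Big\{l_n(H)-l_n(G)-n\int V_G\,d(H-G)\Big\}.$$
This function is continuous and nonnegative, and it vanishes only at stationary points. By Lemma 1(ii), $L_n(G^{(t+1)})-L_n(G^{(t)})\ge\Gamma(G^{(t)})$. Since $L_n$ is bounded, $\Gamma(G^{(t)})\to0$. Every limit point of the iterates is therefore $\bar G_n$. ∎

*Proof of Corollary 1.* By (S.3) and (S.4), $\sup_{\mathcal G}l_n-l_n(G_0)\le Cn\tau_n^2=O_p(1)$. This excludes all $K>k$. For $K<k$, condition (I) and the uniform law of large numbers give $\max_{\mathcal G_K}l_n\le l_n(G_0)-cn$ with probability tending to one. ∎

### C.3 Proof of Theorem 2

The measure $d\mu=\inf_\theta f(\cdot;\theta)\,d\nu$ is equivalent to $\nu$, and $\mu\le P$ for every $G_0$. So Lemma 4 holds with constants that do not depend on $G_0$. By Markov's inequality, for $n\ge C_0$ there is an event of probability at least $1-\beta$ on which (S.3) holds, $\tau_n\le Cn^{-1/2}$ and $P_nF^2\le C$. We work on this event.

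By (S.7), every stationary point satisfies $\|G-G_0\|_*\le C\lambda$. The Hellinger bound follows from
$$\chi^2(p_G,p_{G_0})\le PF^2\,\|G-G_0\|_*^2.\tag{S.11}$$
By Lemma 1(i), $|s_j(G)-s_j(G_0)|\le C\lambda<a\lambda$ when $a_0$ is large. This proves (i).

We turn to (ii). By (S.3) and (S.4), $\|\bar G_n-G_0\|_*\le Cn^{-1/2}$. For large $C_0$ it follows that
$$s_k(\bar G_n)\ge\sigma/2\ge a\lambda .$$
So $\bar G_n$ has $k$ atoms. By (S.1), all weights of $\bar G_n$ and of $G_0$ are at least $\sigma/2$.

Integrate the polynomials $\prod_j|\theta-\theta_{0j}|^2$ and $\prod_j|\theta-\bar\theta_j|^2$ against $\bar G_n-G_0$. This shows that the Hausdorff distance between the two supports is at most
$$(Cn^{-1/2}/\sigma)^{1/(2k)}\le(C/C_0)^{1/(2k)}\le\rho_0/4 .$$
The atoms of $\bar G_n$ are therefore interior, and $g=D_{n,\bar G_n}-1$ vanishes there together with its gradient. Since $D\equiv1$, (S.5) gives $\|g\|_m\le Cn^{-1/2}$.

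We now apply Lemma 3 to $g$.

- In case (a), it gives $|g|\le Cn^{-1/2}b_{\bar G_n}^2$.
- In case (b), the atoms of $\bar G_n$ are separated by $\rho_0/2$. So $\gamma_{\bar G_n}\ge c$, and the same bound holds.
- In case (c), (S.1) gives $\gamma_{\bar G_n}\ge\sigma/2$. So $|g|\le Cn^{-1/2}\sigma^{-3/4}b_{\bar G_n}^2$.

In each case $g\le\lambda b_{\bar G_n}^2/2$ when $C_0$ is large. By Lemma 5, $\bar G_n$ is stationary. By (S.8) and (S.3), every step from $G'$ to $G$ satisfies
$$\|G-\bar G_n\|_*\le(C/a)\|G'-\bar G_n\|_* .$$
Taking $a_0\ge2C$ proves (iii). Taking $G'=G$ shows that there is no other stationary point. The argument applies to every maximizer in (1.1), which completes (ii). ∎

### C.4 Proof of Theorem 3

It suffices to find $G_1$ of order $k-1$ with $\|G_1-G_0\|_*\le C\sigma$. Indeed, (S.11) and Pinsker's inequality then bound the total variation distance between the two sample laws by $C\sqrt n\,\sigma$.

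If the atoms are separated, move the lightest atom onto another one and apply (S.1).

If the atoms are collinear, parametrize their line by arclength. This leaves (2.1) unchanged, so we may take $d=1$. Let $Q_0,\dots,Q_{k-1}$ be the monic orthogonal polynomials of $G_0$, and put $\eta_j=\int Q_j^2\,dG_0$. Let $G_1$ be the Gauss quadrature of $G_0$ with $k-1$ nodes. The classical error formula for this rule gives $\|G_1-G_0\|_*\le C\eta_{k-1}$.

The roots of $Q_j$ lie in $\Theta$. Hence the unit triangular change of basis between the $Q_j$ and the monomials is bounded, and so is its inverse. Since $Q_{k-1}$ has the least norm among monic polynomials of its degree,
$$\eta_{k-1}\le\int(\theta^{k-1-j}Q_j)^2\,dG_0\le C\eta_j .$$
So every polynomial $q$ of degree less than $k$, with unit coefficient vector, satisfies $\int q^2\,dG_0\ge c\eta_{k-1}$. Apply the Courant–Fischer formula to the first $k$ coordinates of $\ell^2$. This gives $\sigma\ge c\eta_{k-1}$. ∎

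### C.5 Proof of Proposition 1

Put $j_n(\theta)=J_n(\delta_\theta)$. If $\delta_{\hat\theta}$ is a maximizer, compare it with $(1-s)\delta_{\hat\theta}+s\delta_\theta$ and let $s\downarrow0$. By convexity of $J_n$,
$$D_{n,\delta_{\hat\theta}}(\theta)-1\le j_n(\theta)-j_n(\hat\theta).\tag{S.12}$$
Let $\bar Y$ be the sample mean and put $u=\theta-\hat\theta$. Then
$$D_{n,\delta_{\hat\theta}}(\theta)=e^{u^\top(\bar Y-\hat\theta)}A_n(u),\qquad A_n(u)=P_ne^{u^\top(Y-\bar Y)-|u|^2/2}.$$
The process $A_n$ is independent of $\bar Y$. Moreover, $\sqrt n(A_n-1)$ converges, locally uniformly in distribution, to a continuous centred Gaussian process with variance $e^{|u|^2}-1-|u|^2$.

The point $\hat\theta$ is a subgradient at $\bar Y$ of the convex function
$$y\mapsto\sup_\theta\{y^\top\theta-|\theta|^2/2-j_n(\theta)\}.$$
This function is differentiable almost everywhere. So $\hat\theta$ agrees almost surely with a function of $\bar Y$.

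Suppose that both properties hold at two points $\theta_0\ne\theta_1$. Take one sample at each, independently. Apply (S.12) to each sample, with $\theta$ equal to the estimate from the other, and add. The penalty terms cancel. Multiplying by $\sqrt n$, we obtain
$$\xi_n+\zeta_n\le o_p(1)$$
with probability tending to one. Here $\xi_n$ is a tight function of the two sample means, and
$$\zeta_n=\sqrt n\{A_n^{(0)}(\theta_1-\theta_0)+A_n^{(1)}(\theta_0-\theta_1)-2\}.$$
The variable $\zeta_n$ is independent of $\xi_n$ and has a nondegenerate normal limit. So $\mathbb P(\xi_n+\zeta_n>1)$ stays bounded away from zero, a contradiction. ∎

### C.6 Proof of Proposition 2

Suppose that the order is consistent for every $G_0$ with one or three interior atoms. The optimality condition is
$$D_{n,\hat G_n}-\lambda_nV\le1-\lambda_n\int V\,d\hat G_n,\tag{S.13}$$
with equality at the atoms. The argument leading to (S.7) gives $\|\hat G_n-G_0\|_*\le C(\tau_n+\lambda_n)$ with probability tending to one.

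**Step 1: One atom.** Take the Laplacian of the left side of (S.13) at its interior maximizer $\hat\theta$. With probability tending to one,
$$P_n|Y-\bar Y|^2-2\le P_n|Y-\hat\theta|^2-2\le\lambda_n\Delta V(\hat\theta).$$
Multiplied by $\sqrt n$, the left side has a nondegenerate normal limit. Hence $\sqrt n\lambda_n\to\infty$, and $\Delta V$ is not identically zero.

**Step 2: A necessary condition for three atoms.** Let $\mathcal T$ be the span of the nine functionals that evaluate a function or one of its first derivatives at an atom of $G_0$. Put
$$\mathcal K(\theta,\theta')=\int\frac{f(y;\theta)f(y;\theta')}{p_{G_0}(y)}\,dy,\qquad(\mathcal KT)(\theta)=T\mathcal K(\theta,\cdot).$$
Since $\tau_n=o_p(\lambda_n)$, expanding $1/p_{\hat G_n}$ gives, uniformly on $\Theta$,
$$D_{n,\hat G_n}=1+\mathcal K(G_0-\hat G_n)+o_p(\lambda_n).$$
With probability tending to one, $\hat G_n$ has three atoms, and its parameters are within $C\lambda_n$ of the true ones. We may therefore choose samples, along a subsequence, for which the remainder is $o(\lambda_n)$ and $(G_0-\hat G_n)/\lambda_n$ converges to an element of $\mathcal T$.

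Pass to the limit in (S.13), and absorb the constant using $\mathcal KG_0\equiv1$. We obtain $T\in\mathcal T$ such that
$$w=V-\mathcal KT\ \text{ is nonnegative on }\Theta\text{ and vanishes at the atoms of }G_0.\tag{S.14}$$

**Step 3: Small triangles.** Translate an arbitrary interior point of $\Theta$ to the origin. Let $z_1,z_2,z_3$ be the vertices of a triangle with centroid zero, and let $G_0$ be uniform on the points $\delta z_j$. We let $\delta\to0$.

Let $q$ be the product of three nonzero affine functions, one vanishing on each side. A cubic that vanishes with its gradient at the vertices has four zeros on each side, counted with multiplicity. It is therefore a multiple of $q$. Since cubics form a space of dimension ten, the nine functionals at the $z_j$ are independent on cubics. Write $q_j$ for the homogeneous part of $q$ of degree $j$.

Let $w_{\le3}$ be the Taylor cubic of $w$ at zero, and let $|\cdot|$ denote the norm of a coefficient vector. By (S.14), $w$ and $\nabla w$ vanish at the points $\delta z_j$. Hence
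$$w_{\le3}(\delta z)=\kappa q(z)+O(\delta^4\|w\|_4)$$
coefficientwise, for some scalar $\kappa$. Since $q$ takes both signs and $w\ge0$, we must have $\kappa=O(\delta^4\|w\|_4)$. Thus
$$|w_{\le3}|\le C\delta\|w\|_4.\tag{S.15}$$

Put $t_\alpha=T\theta^\alpha$ and $U(\theta)=\sum_{|\alpha|\le3}t_\alpha\theta^\alpha/\alpha!$, and let $U_3$ be the cubic part of $U$. In the variable $z$, the coefficients of $T$ are bounded by $C\sum_{|\alpha|\le3}\delta^{-|\alpha|}|t_\alpha|$. Taylor's formula therefore gives
$$Tg=\sum_{|\alpha|\le3}\frac{t_\alpha\,\partial^\alpha g(0)}{\alpha!}+O\{(\delta|U_3|+\delta^2|U|)\|g\|_4\}.$$
Because $G_0$ has mean zero, $\mathcal K(\theta,\theta')=e^{\theta^\top\theta'}+O(\delta^2)$, and the same estimate holds for each derivative. Consequently,
$$\|\mathcal KT-U\|_4\le C(\delta|U_3|+\delta^2|U|).\tag{S.16}$$

Finally, $T$ annihilates $\delta^3q(\theta/\delta)$. In the inner product $\langle\theta^\alpha,\theta^{\alpha'}\rangle=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$, this reads
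$$\langle U,\ q_3+\delta q_2+\delta^2q_1+\delta^3q_0\rangle=0.\tag{S.17}$$

**Step 4: The contradiction.** By (S.16), $\|w\|_4\le C(1+|U|)$. Then (S.15) and (S.16) show that $U$ is bounded and that $U=V_{\le3}+O(\delta)$. Letting $\delta\to0$ in (S.17) gives $\langle V_{\le3},q_3\rangle=0$.

As the triangle varies, $q_3$ ranges over all products of three pairwise independent linear forms. These span the cubic forms. So the third derivatives of $V$ vanish at every interior point, and $V$ is a quadratic polynomial.

It follows that $U_3=O(\delta)$, and (S.16) gives $w=V-U+O(\delta^2)=O(\delta)$ in $C^4(\Theta)$. A second use of (S.15) yields $U=V+O(\delta^2)$. Then (S.17) gives $\langle V,q_2\rangle=0$.

For an equilateral triangle, we may take $q(z)=\prod_{j=1}^3(1-u_j^\top z)$, where the $u_j$ are unit vectors at angles of $2\pi/3$. Then $q_2(z)=-\tfrac34|z|^2$. Hence $\Delta V\equiv0$, which contradicts Step 1. ∎

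## References

Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. *J. Amer. Statist. Assoc.* 103.

Dacunha-Castelle, D. and Gassiat, E. (1997). The estimation of the order of a mixture model. *Bernoulli* 3.

De Castro, Y., Gadat, S., Marteau, C. and Maugis-Rabusseau, C. (2021). SuperMix: Sparse regularization for mixtures. *Ann. Statist.* 49.

Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15.

Fazel, M., Hindi, H. and Boyd, S. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proc. American Control Conference.*

Friedman, D. and Dieng, A. B. (2023). The Vendi score: A diversity evaluation metric for machine learning. *Trans. Mach. Learn. Res.*

Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

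Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models. *NeurIPS.*

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62.

Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* 20.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* 17.

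Liu, X. and Zhang, H. (2026). Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* 45.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.* 49. arXiv:2005.11641.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

Poon, C. and Peyré, G. (2019). Multidimensional sparse super-resolution. *SIAM J. Math. Anal.* 51.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

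Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* 36.
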